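# Rosenbrock-Type Methods of Any Order with Exact Stationary Mean and Covariance for Linear Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A method for solving stochastic differential equations (SDEs) is asymptotically unbiased if, for any step size, it has the exact limit distribution on stable linear systems with additive noise. This article determines how much of that property can be kept under multiplicative noise. For each $q\ge1$, an asymptotically unbiased Rosenbrock-type method is constructed. On SDEs with sufficiently regular coefficients, its weak error and its mean squared error are $O(h^q)$. On every mean-square stable linear system, including systems with noncommutative multiplicative noise, it gives the exact stationary mean and covariance for every step size. Its number of stages is the least possible for weak order $q$ among Rosenbrock-type methods with nonrandom stage matrices. Two barriers are proved for convergent asymptotically unbiased methods of this class: they cannot reproduce the stationary third moments of all linear systems, and their weak order is at most two if the stage matrix of the drift has a real spectrum.

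**Keywords:** stochastic differential equations; asymptotic unbiasedness; Rosenbrock-type methods; multiplicative noise; mean-square stability

**MSC:** 65C30; 60H35; 65L20

## 1. Introduction

When a distribution is estimated from simulated paths of a stochastic differential equation (SDE), the bias due to the step size does not decrease with the sample size. Averina [1] balances this bias against the other errors of a Legendre projection estimate of the density. The paths in [1] are computed by a generalized Rosenbrock-type method that is *asymptotically unbiased* [1,2]: on a stable linear system with additive noise, its limit distribution is exact for every step size.

Two of the three test equations in [1] have a linear drift and state-dependent noise, so this guarantee does not cover them. In fact, the property fails for as simple an equation as $dx=(1-x)dt+\sqrt{3/2}\,x\,dw$. The stationary variance is 3, while the method gives 6.6 with step size $1/2$ (Example 1). It is natural to ask which stationary moments can be kept exact under multiplicative noise, and at what order of accuracy.

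Consider the Itô SDE

$$dX(t)=\sum_{r=0}^{n_w}\sigma_r(X(t))\,dW_r(t),\qquad X(0)=X_0. \tag{1}$$

Here $X(t)\in\mathbb R^{n_X}$, $W_0(t)=t$, $\sigma_0=G$ is the drift, and $W_1,\dots,W_{n_w}$ ($n_w\ge1$) are independent standard Wiener processes. The vector $X_0$ is independent of them and has finite moments of all orders. We call the SDE *linear* if

$$\sigma_r(x)=B_rx+b_r,\qquad r=0,\dots,n_w;\qquad A:=B_0. \tag{2}$$

No commutativity of the matrices $B_r$ is assumed.

For additive noise, exactness of the stationary distribution under the trapezoidal and midpoint rules is studied in [3,4]. Bréhier and Vilmart [5, Proposition 2.2] show that a rational scheme with this property cannot be L-stable.

For multiplicative noise, the stochastic trapezoidal rule [6] and a double implicit Milstein scheme [7] have the exact mean-square stability region on a scalar test equation. Both are of weak order one. The weak second-order methods of [8] are mean-square A-stable on the scalar test equation. Stationary biases of several schemes for a scalar linear SDE are computed in [9]. The local linearization scheme of [10] has exact first and second moments on linear systems, but it is of weak order one and obtains these moments from an exponential of a matrix of size about $n_X^2$. I know of no earlier linearly implicit method of weak order above one whose stationary second moments are exact for all linear systems.

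This article constructs such a method for every order (Theorems 1 and 2), and it requires no solution of the moment equations. Within the class defined in Section 2, the number of stages is minimal (Theorem 3), and asymptotic unbiasedness cannot be extended to third moments (Theorem 4).

The construction is a Galerkin projection in reversed time, and for ordinary differential equations it reduces to the classical one [11]. The order is obtained by the moment-matching argument familiar from Gaussian quadrature and Krylov spaces [12]. The two barriers adapt arguments from geometric integration [13, Sections II.4 and IV.3].

## 2. Rosenbrock-Type Methods and Their Asymptotic Unbiasedness

Let $t_n=nh$ be a uniform grid on $[0,T]$, and let $X_n$ be the numerical solution. The orders of convergence are counted as in [1].

**Definition 1.** *A method has mean-square order $q$ if $\max_n\mathbb E|X(t_n)-X_n|^2=O(h^q)$; this is strong order $q/2$ in the other common convention. It has weak order $q$ if $\max_n|\mathbb Ef(X(t_n))-\mathbb Ef(X_n)|=O(h^q)$ for every $f$ whose derivatives of orders $0,\dots,2q+2$ are continuous and grow at most polynomially.*

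A linear SDE is *mean-square stable* if $\mathbb E|X(t)|^2\to0$ for all initial vectors when all $b_r$ are set to zero. Mean-square stability of a method on this SDE is defined in the same way. If all $b_r=0$, the matrix $D=\mathbb EXX^T$ satisfies

$$\dot D=\mathcal LD:=AD+DA^T+\sum_{r\ge1}B_rDB_r^T .$$

A matrix is *Hurwitz* if all its eigenvalues have negative real parts.

**Definition 2.** *A method is asymptotically unbiased if, for every $h>0$ and every linear SDE with Hurwitz $A$ and $B_1=\dots=B_{n_w}=0$, it is well defined and the distribution of $X_n$ converges to the stationary Gaussian distribution of the SDE.*

Put $h_0=h$ and $h_r=\sqrt h$ for $r\ge1$, and let $\sigma_r'$ denote the Jacobian matrix.

**Definition 3.** *A Rosenbrock-type method with $\nu$ stages has the form*

$$k_i=\sum_{r=0}^{n_w}h_r\Big(\eta_{ri}\,\sigma_r(X_n)+\sigma_r'(X_n)\sum_{j=1}^{\nu}\gamma^r_{ij}k_j\Big),\quad i=1,\dots,\nu;\qquad X_{n+1}=X_n+k_1+\rho_n. \tag{3}$$

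*The stage matrices $\Gamma_r=(\gamma^r_{ij})$ are real and nonrandom, and the real random vectors $\eta_r=(\eta_{ri})$ have finite moments of all orders. Neither depends on $h$ or on the coefficients of the SDE. Each step uses an independent copy of $(\eta_0,\dots,\eta_{n_w})$. The term $\rho_n$ is any correction that vanishes for linear SDEs.*

Taking $k_1$ as the increment is no restriction, since a linear change of stages makes any fixed nonzero combination of them the first one.

Let $\xi_r$ be independent standard normal variables. On a linear SDE, the method used in [1] takes the form (3) with $n_w+1$ stages:

$$\begin{aligned}k_1&=hG+\sqrt h\sum_{r\ge1}\xi_r\sigma_r+\frac h2Ak_1+\sqrt h\sum_{r\ge1}B_rk_{1+r},\\ k_{1+r}&=\frac{\sqrt h}2\sum_{l\ge1}(\xi_r\xi_l-\delta_{rl})\sigma_l-\frac{\sqrt h}4B_rk_1.\end{aligned} \tag{4}$$

We index expansions by words $\alpha=r_1\dots r_l$ in the letters $0,\dots,n_w$. The *weight* $|\alpha|$ counts each letter $0$ twice and each other letter once. The *degree* of a word is its number of nonzero letters. If the Jacobians are bounded and $h$ is small, iteration of (3) gives

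$$k_1=\sum_{\alpha\ne\emptyset}h^{|\alpha|/2}J_\alpha\,\bar c_\alpha(X_n),\qquad J_\alpha=(\Gamma_{r_l}\cdots\Gamma_{r_2}\eta_{r_1})_1,\qquad \bar c_\alpha=\sigma'_{r_l}\cdots\sigma'_{r_2}\sigma_{r_1}. \tag{5}$$

The Itô–Taylor expansion [14, Chapter 5] of the exact increment has the terms $h^{|\alpha|/2}I_\alpha c_\alpha$, where

$$h^{|\alpha|/2}I_\alpha=\int_{t_n<s_1<\dots<s_l<t_{n+1}}dW_{r_1}(s_1)\cdots dW_{r_l}(s_l),\qquad c_\alpha=L_{r_1}\cdots L_{r_{l-1}}\sigma_{r_l}.$$

Here $L_0$ is the generator of (1), and $L_r=\sigma_r\cdot\nabla$ for $r\ge1$. For linear SDEs, $c_\alpha=\bar c_\alpha$. We set $I_\emptyset=J_\emptyset=1$.

## 3. The Projection Construction of the Methods

Reverse time on the current step by putting

$$\hat W_0(\tau)=\tau,\qquad \hat W_r(\tau)=h^{-1/2}\big(W_r(t_{n+1})-W_r(t_{n+1}-\tau h)\big),\qquad 0\le\tau\le1 .$$

Let $H$ be the Hilbert space of square-integrable processes that are progressively measurable for the filtration $(\mathcal F_\tau)$ of $\hat W$, with inner product $\langle u,v\rangle=\mathbb E\int_0^1uv\,d\tau$. Define

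$$(S_rv)(\tau)=\int_0^\tau v\,d\hat W_r,\qquad v_\emptyset=1,\qquad v_{r\alpha}=S_rv_\alpha,\qquad V_j=\operatorname{span}\{v_\alpha:|\alpha|\le j\},$$

with $V_j=\{0\}$ for $j<0$. Then $v_\alpha(1)=I_\alpha$, because both are mean-square limits of the same sums of products of increments over distinct ordered subintervals.

**Lemma 1.**

*(a) The processes $v_\alpha$ are linearly independent, and those of different degrees are orthogonal.*

*(b) The product $v_\alpha v_\beta$ is a linear combination of processes $v_\delta$ with $|\delta|=|\alpha|+|\beta|$.*

*(c) For all $r$ and $\beta$, there is $w\in V_{|\beta|+|r|-2}$ such that $\mathbb E[(S_rv)(1)I_\beta]=\langle v,w\rangle$ for all $v\in H$.*

*(d) The adjoint operators satisfy $S_r^*V_j\subset V_{j+|r|}$.*

**Proof.** (a) A linear relation has the form $c+\sum_rS_rf_r=0$, where the $f_r$ involve shorter words. Uniqueness of the Itô decomposition gives $c=0$ and $f_r=0$, so induction on the length applies. Orthogonality holds because $v_\alpha(\tau)$ lies in the Wiener chaos whose order is the degree of $\alpha$.

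(b) This follows by induction from the product rule

$$v_{r\alpha}v_{l\beta}=S_r(v_\alpha v_{l\beta})+S_l(v_{r\alpha}v_\beta)+\mathbf 1_{\{r=l\ne0\}}S_0(v_\alpha v_\beta).$$

(c), (d) Write $0^p$ for the word of $p$ zeros. Either $\beta=0^p$ and $v_\beta(s)=s^p/p!$, or $\beta=0^pl\delta$ with $l\ne0$ and

$$v_\beta(s)=\int_0^s\frac{(s-\theta)^p}{p!}\,v_\delta(\theta)\,d\hat W_l(\theta).$$

In both cases,

$$\mathbb E[(S_rv)(s)\,v_\beta(s)]=\mathbb E\int_0^sv(\tau)\,w(\tau,s)\,d\tau$$

for an explicit kernel $w$. If $r\ne0$, the Itô isometry gives $w=(s-\tau)^pv_\delta(\tau)/p!$ when $\beta=0^pr\delta$, and $w=0$ otherwise. If $r=0$, then $w=\mathbb E[v_\beta(s)\mid\mathcal F_\tau]$. In the two cases this equals, respectively,

$$\frac{s^p}{p!}\qquad\text{and}\qquad\sum_{i=0}^p\frac{(s-\tau)^i}{i!}\,v_{0^{p-i}l\delta}(\tau).$$

Since $\tau=v_0(\tau)$, part (b) shows that always $w(\tau,s)=\sum_is^iw_i(\tau)$ with $w_i\in V_{|\beta|+|r|-2-2i}$. Setting $s=1$ proves (c). Integrating over $s$ gives

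$$S_r^*v_\beta=\sum_i\frac{1-\tau^{i+1}}{i+1}\,w_i\in V_{|\beta|+|r|},$$

which proves (d). $\square$

By Lemma 1(a), the dimension $\nu_q$ of $V_{q-1}$ is the number of words of weight at most $q-1$. Thus

$$\nu_0=0,\qquad\nu_1=1,\qquad\nu_{q+1}=1+n_w\nu_q+\nu_{q-1}. \tag{6}$$

For $n_w=1$, these are the numbers $1,2,4,7,12,\dots$, each one less than a Fibonacci number.

**Algorithm 1** (the method $M_q$, $q\ge1$):

1. Choose an orthonormal basis $\phi_1=1,\phi_2,\dots,\phi_{\nu_q}$ of $V_{q-1}$ in which each $\phi_i$ is a combination of processes $v_\alpha$ of one degree. Compute the constants $\gamma^r_{ij}=\langle S_r\phi_i,\phi_j\rangle$ once.
2. At each step, form $\eta_{ri}=(S_r\phi_i)(1)$. These are combinations of the integrals $I_\alpha$ with $|\alpha|\le q+1$.
3. Solve the stage system (3).
4. Set $X_{n+1}=X_n+k_1+\rho_n$, where

$$\rho_n=\sum_{1\le|\alpha|\le2q+1}h^{|\alpha|/2}J_\alpha\,\big(c_\alpha(X_n)-\bar c_\alpha(X_n)\big).$$

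The basis elements of degree zero can be taken to be the orthonormal Legendre polynomials on $[0,1]$.

On linear SDEs, $M_1$ is the stochastic trapezoidal rule. For $M_2$, the basis consists of $1$ and the processes $\sqrt2\,\hat W_r$, $r\ge1$. Eliminating the stages gives

$$\begin{aligned}X_{n+1}=X_n+\Big(I-\frac h2G'\Big)^{-1}\Big[&hG+\sqrt h\sum_{r\ge1}I_r\sigma_r\\&+\sum_{r\ge1}\sigma_r'\Big(I-\frac h3G'\Big)^{-1}\Big(h^{3/2}I_{0r}G+h\sum_{l\ge1}I_{lr}\sigma_l\Big)\Big]+\rho_n,\end{aligned} \tag{7}$$

with all functions evaluated at $X_n$. This method has the same number of stages as (4).

**Theorem 1.** *Apply $M_q$ with any step size $h>0$ to a linear SDE.*

*(a) If $A$ is Hurwitz, the stage system is uniquely solvable. If, in addition, the first and second moments of $X_0$ form a stationary solution of the moment equations of the SDE, then every $X_n$ has these moments.*

*(b) The SDE is mean-square stable if and only if the method is well defined and mean-square stable on it.*

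*(c) If the SDE is mean-square stable, then $X_n$ converges in distribution, together with its first and second moments. The limit has exactly the stationary mean and covariance of the SDE.*

*(d) The method is asymptotically unbiased.*

**Proof.** First, we check solvability. The operator $S_0$ preserves the degree, and each $S_r$ with $r\ge1$ raises it by one. The stage matrix $I-\sum_rh_r\Gamma_r\otimes B_r$ is therefore block triangular, and its determinant is $\det(I-h\Gamma_0\otimes A)$.

Integration by parts gives $\Gamma_0+\Gamma_0^T=\mathbb E\eta_0\eta_0^T\ge0$, so each eigenvalue $\lambda$ of $\Gamma_0$ has $\operatorname{Re}\lambda\ge0$. Hence $h\lambda\mu\ne1$ whenever $\operatorname{Re}\mu<0$ or $\mu=0$. The system is thus solvable if all nonzero eigenvalues $\mu$ of $A$ have negative real parts.

Second, we derive the basic identity. Suppose that all $b_r=0$ and the stage matrix is invertible. Put $Z_r=h_rB_r$, and let $(Q_1,\dots,Q_{\nu_q})$ be the first block row of the inverse stage matrix. Then $X_{n+1}=KX_n$, and

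$$K=I+\sum_{r,i}\eta_{ri}Q_iZ_r,\qquad Q_j=\delta_{1j}I+\sum_{r,i}\gamma^r_{ij}Q_iZ_r. \tag{8}$$

Introduce the matrix processes

$$Q(\tau)=\sum_i\phi_i(\tau)Q_i,\qquad Y(\tau)=I+\sum_r\int_0^\tau QZ_r\,d\hat W_r .$$

Relations (8) say that $Y(1)=K$ and, entrywise, $\langle Y,\phi_j\rangle=Q_j$. For a symmetric matrix $D$, Itô's formula yields

$$\mathbb E\,KDK^T-D=\mathbb E\int_0^1\Big(QZ_0DY^T+YDZ_0^TQ^T+\sum_{r\ge1}QZ_rDZ_r^TQ^T\Big)d\tau .$$

The entries of $Q$ lie in $V_{q-1}$, so $Y$ may be replaced in this integral by its projection $Q$. With $\mathcal MD:=\mathbb E\,KDK^T$, we obtain

$$\boxed{\;\mathcal MD-D=h\sum_{i=1}^{\nu_q}Q_i\,(\mathcal LD)\,Q_i^T.\;} \tag{9}$$

(a) For general $b_r$, adjoin a component identically equal to 1. This gives a homogeneous system with the matrices

$$\begin{pmatrix}B_r&b_r\\0&0\end{pmatrix}.$$

Its stage system is solvable by the first step. The method keeps the new component equal to 1 and acts as before on the others. The second-moment matrix of the extended vector contains both the first and the second moments of $X$. It is stationary exactly when the extended operator $\mathcal L$ annihilates it. By (9), it is then a fixed point of the extended operator $\mathcal M$.

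(b) Let the SDE be mean-square stable. Then $A$ is Hurwitz, and $D_*=\int_0^\infty e^{t\mathcal L}(I)\,dt$ is positive definite with $\mathcal LD_*=-I$. A block row of an invertible matrix has full rank, so $\sum_iQ_iQ_i^T>0$. By (9), $\mathcal MD_*\le\theta D_*$ for some $\theta<1$. Since $\mathcal M$ preserves the order of symmetric matrices, $\|\mathcal M^n\|=O(\theta^n)$.

Conversely, let the SDE be unstable. The semigroup $e^{t\mathcal L}$ preserves the cone of positive semidefinite matrices. By the Perron–Frobenius theorem for such semigroups [15], the largest real part $\mu\ge0$ of the spectrum of $\mathcal L$ is an eigenvalue with an eigenvector $D\ge0$. If the method is well defined, (9) gives $\mathcal MD\ge D$. Hence $\mathcal M^nD\ge D$ for all $n$, and the method is unstable.

(c) Write $X_{n+1}=K_nX_n+N_n$, where the pairs $(K_n,N_n)$ are independent and identically distributed. By (b), $K_{n-1}\cdots K_0X_0\to0$ in $L_2$. The remaining part of $X_n$ has the same distribution as

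$$\sum_{j=0}^{n-1}K_0\cdots K_{j-1}N_j .$$

The squared $L_2$ norm of the $j$th term is $\operatorname{tr}\mathcal M^j(\mathbb EN_0N_0^T)=O(\theta^j)$, so the series converges in $L_2$. The limit distribution and its first two moments thus do not depend on $X_0$. Choosing $X_0$ with the stationary moments and applying (a) identifies them.

(d) If $B_r=0$ for $r\ge1$, the stages of degree zero form a closed subsystem containing $k_1$. For these stages, $\phi_i$ is nonrandom, so $\eta_{0i}$ is constant and the $\eta_{ri}$ with $r\ge1$ are jointly Gaussian. Thus $K_n$ is nonrandom and $N_n$ is Gaussian. The limit in (c) is then Gaussian with the exact mean and covariance. $\square$

## 4. The Error Analysis

Only the integrals of weight at most $q$ are reproduced pathwise by $M_q$. The next lemma shows that orthogonality of the projection doubles the range of weights in which moments are reproduced.

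**Lemma 2.** *For the method $M_q$, we have $J_\alpha=I_\alpha$ if $|\alpha|\le q$, and*

$$\mathbb E\,J_{\alpha_1}\cdots J_{\alpha_m}=\mathbb E\,I_{\alpha_1}\cdots I_{\alpha_m}\qquad\text{if }|\alpha_1|+\dots+|\alpha_m|\le2q+1. \tag{10}$$

**Proof.** Let $P$ be the orthogonal projection onto $V_{q-1}$. Put $u_\emptyset=1$ and $u_{r\alpha}=PS_ru_\alpha$. By (5) and the definition of $\Gamma_r$ and $\eta_r$,

$$J_{r\alpha}=(S_ru_\alpha)(1).$$

If $|\alpha|\le q-1$, then $u_\alpha=v_\alpha$. This proves the first assertion.

Next, we show by induction on the length that

$$v_\alpha-u_\alpha\perp V_j\qquad\text{if }|\alpha|+j\le2q-1. \tag{11}$$

There is nothing to prove if $|\alpha|\le q-1$. Otherwise $j\le q-1$, so $Pw=w$ for $w\in V_j$. Writing $\alpha=r\beta$, we have

$$\langle v_\alpha-u_\alpha,w\rangle=\langle S_r(v_\beta-u_\beta),w\rangle=\langle v_\beta-u_\beta,S_r^*w\rangle=0$$

by Lemma 1(d) and the induction hypothesis.

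Finally, at most one word in (10) has weight greater than $q$. If there is none, the two products coincide. Otherwise, call that word $r\alpha$. The remaining factors are the same on both sides. By Lemma 1(b), their product is a combination of integrals $I_\beta$ with $|r|+|\alpha|+|\beta|\le2q+1$. Lemma 1(c) gives

$$\mathbb E[(I_{r\alpha}-J_{r\alpha})I_\beta]=\langle v_\alpha-u_\alpha,w\rangle,\qquad w\in V_{|\beta|+|r|-2},$$

and this vanishes by (11). $\square$

We use two theorems of Milstein [16, Sections 1.1 and 2.2], stated here for smooth coefficients whose derivatives of all positive orders are bounded. Let $\Delta$ and $\bar\Delta$ be the exact and numerical increments over one step from a point $x$.

* **Mean-square convergence.** Suppose that $|\mathbb E(\Delta-\bar\Delta)|\le C(1+|x|)h^{p_1}$ and $\|\Delta-\bar\Delta\|_{L_2}\le C(1+|x|)h^{p_2}$, where $p_2\ge1/2$ and $p_1\ge p_2+1/2$. Then the mean-square order is $2p_2-1$.
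* **Weak convergence.** Suppose that $|\mathbb E\bar\Delta|\le C(1+|x|)h$ and $|\bar\Delta|\le\zeta(1+|x|)\sqrt h$, where $\zeta$ has all moments. Suppose also that the mixed moments of $\Delta$ and $\bar\Delta$ of orders up to $2q+1$ differ by at most $F(x)h^{q+1}$, where $F$ grows at most polynomially. Then the weak order is $q$.

**Theorem 2.** *Let the functions $\sigma_r$ be smooth, with bounded derivatives of all positive orders, and let $|c_\alpha(x)|\le C(1+|x|)$ for $|\alpha|\le2q+3$. Then $M_q$ has mean-square order $q$ and weak order $q$.*

The hypotheses hold for all linear SDEs, and also whenever the coefficients are bounded together with all their derivatives.

**Proof.** The Jacobians are bounded, so for small $h$ the series (5) converges geometrically, uniformly in $x$. The correction $\rho_n$ replaces $\bar c_\alpha$ by $c_\alpha$ up to weight $2q+1$. Hence

$$\bar\Delta=\sum_{1\le|\alpha|\le2q+1}h^{|\alpha|/2}J_\alpha c_\alpha(x)+\bar{\mathcal R},\qquad|\bar{\mathcal R}|\le C(1+|x|)\,h^{q+1}\max_{r,i}|\eta_{ri}| .$$

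The Itô–Taylor formula gives the same expansion for $\Delta$ with $I_\alpha$ in place of $J_\alpha$. Its remainder consists of iterated integrals of weights $2q+2$ and $2q+3$, whose integrands $c_\alpha(X(s))$ grow at most linearly in $X(s)$. By the Burkholder–Davis–Gundy inequality and the moment bounds for $X$, this remainder is at most $C_p(1+|x|)h^{q+1}$ in every $L_p$.

By Lemma 2, the two expansions agree pathwise through weight $q$ and in mean through weight $2q+1$. The mean-square theorem therefore applies with $p_2=(q+1)/2$ and $p_1=q+1$.

Now expand a product of at most $2q+1$ components of $\Delta$ or $\bar\Delta$. Terms of total weight at most $2q+1$ have equal means by (10). All other terms have means bounded by $F(x)h^{q+1}$. The required bounds on $\mathbb E\bar\Delta$ and $|\bar\Delta|$ follow from the expansion, since $\mathbb EJ_r=0$ for $r\ge1$. Thus the weak theorem applies. $\square$

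**Remark 1.** *For weak approximation, iterated integrals need not be simulated. The vector $(\eta_{ri})$ can be replaced by a random vector with finitely many values and the same mixed moments up to order $2q+1$. Such a vector exists by Tchakaloff's theorem [17]. The replacement preserves (9) and (10), hence Theorem 1(a)–(c) and the weak order. It does not preserve the Gaussian limit in Theorem 1(d).*

To compare $M_q$ with other methods, we need to pass from global errors to local ones.

**Lemma 3.** *Let a Rosenbrock-type method have weak order $q\ge1$ on a homogeneous linear SDE for all initial vectors. Then its one-step errors in the first and second moments are $O(h^{q+1})$.*

**Proof.** Let $\mathcal M$ and $\mathcal E=e^{h\mathcal L}$ be the numerical and exact one-step operators on second moments. By assumption, $\|\mathcal M^n-\mathcal E^n\|=O(h^q)$ uniformly for $nh\le T$. Hence there is $t_*>0$ such that, for small $h$ and $ih\le t_*$, both $\mathcal M^i$ and $\mathcal E^i$ are within $1/5$ of the identity. For $n=\lfloor t_*/h\rfloor$, the identity

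$$\mathcal M^n-\mathcal E^n=\sum_{i=0}^{n-1}\mathcal M^i(\mathcal M-\mathcal E)\mathcal E^{n-1-i}$$

gives $\|\mathcal M^n-\mathcal E^n\|\ge\frac n2\|\mathcal M-\mathcal E\|$. Thus $\|\mathcal M-\mathcal E\|=O(h^{q+1})$. The argument for the mean is identical. $\square$

**Theorem 3.** *A Rosenbrock-type method that has weak order $q$ on all linear SDEs has at least $\nu_q$ stages, where $\nu_q$ is given by (6).*

**Proof.** Consider the linear system whose components $x_\alpha$ are indexed by the words of weight at most $q$:

$$dx_\emptyset=0,\qquad dx_{\alpha r}=x_\alpha\,dW_r .$$

Start it from $x_\emptyset=1$, with all other components zero. After one step, the exact solution has the components $h^{|\alpha|/2}I_\alpha$. By (5), the numerical solution has the components $h^{|\alpha|/2}J_\alpha$. Lemma 3 implies

$$h^{(|\alpha|+|\beta|)/2}\,(\mathbb EJ_\alpha J_\beta-\mathbb EI_\alpha I_\beta)=O(h^{q+1}),$$

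so $\mathbb EJ_\alpha J_\beta=\mathbb EI_\alpha I_\beta$ for $|\alpha|,|\beta|\le q$. In particular, the Itô isometry gives

$$\mathbb EJ_{1\alpha}J_{1\beta}=\langle v_\alpha,v_\beta\rangle,\qquad|\alpha|,|\beta|\le q-1 .$$

This Gram matrix has rank $\nu_q$. By (5), every $J_{1\alpha}$ is a linear combination of the $\nu$ components of $\eta_1$. Therefore $\nu\ge\nu_q$. $\square$

Theorem 3 does not assume unbiasedness, and $M_q$ attains its bound. Exactness of the stationary mean and covariance thus costs no additional stage in this class.

## 5. Barriers for Asymptotically Unbiased Methods

Two questions remain: whether third moments can also be exact, and whether higher order is possible with a real spectrum of $\Gamma_0$, as in (4) and (7). For the first, we use the system

$$dx=z_1x\,dt+dW_1,\qquad dy=z_2y\,dt+x\,dW_1,\qquad z_1,z_2<0. \tag{12}$$

It is mean-square stable, and its stationary distribution has moments of all orders.

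**Theorem 4.** *Let a Rosenbrock-type method be asymptotically unbiased and have weak order at least one on all linear SDEs.*

*(a) Fix $h>0$. For almost all pairs $z_1,z_2<0$, the method applied to (12) has no invariant distribution whose moments up to order three equal the stationary moments of (12).*

*(b) If all eigenvalues of $\Gamma_0$ are real, the method does not have weak order three on all linear SDEs.*

**Proof.** We first find the structure of the stability function. Take $h=1$ and regard $dX=zX\,dt+dW_1$, with complex $z$ and $\operatorname{Re}z<0$, as a real system in the plane. The method gives $X_{n+1}=R(z)X_n+N(z)$, where

$$R(z)=1+z\big((I-z\Gamma_0)^{-1}\eta_0\big)_1,\qquad N(z)=\big((I-z\Gamma_0)^{-1}\eta_1\big)_1 .$$

Both are rational functions with real, possibly random, coefficients and with denominator $\chi(z)=\det(I-z\Gamma_0)$.

Let $X$ have the stationary Gaussian distribution and be independent of $(R,N)$. The limit distribution of the recursion is invariant, so $RX+N$ is distributed as $X$. Since $X$ is symmetric, $RX-N$ is distributed as $-X$. For every $p\ge1$, we obtain

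$$\|R\|_{L_p}\|X\|_{L_p}\le\tfrac12\big(\|RX+N\|_{L_p}+\|RX-N\|_{L_p}\big)=\|X\|_{L_p}.$$

Hence $|R(z)|\le1$ almost surely. Taking a countable dense set of points shows that, almost surely, this holds throughout the left half-plane.

Since $\mathbb EX=0$ and $\mathbb E|X|^2=-1/(2\operatorname{Re}z)$, invariance also gives

$$1-\mathbb E|R(z)|^2=-2\operatorname{Re}z\;\mathbb E|N(z)|^2 .$$

Let $z$ approach a point of the imaginary axis where $\chi\ne0$. At that point $\mathbb E|R|^2=1$, and therefore $|R|=1$ almost surely. It follows that $R(z)R(-z)\equiv1$ almost surely. In lowest terms, the numerator of $R$ is then its denominator evaluated at $-z$, so

$$R(z)=\prod_j\frac{1+\lambda_jz}{1-\lambda_jz},\qquad\operatorname{Re}\lambda_j>0. \tag{13}$$

The $\lambda_j$ form a possibly random selection of the eigenvalues of $\Gamma_0$. In particular, $R$ takes only finitely many values as a random function. By Lemma 3 for $dx=x\,dt$, we have $\mathbb ER'(0)=1$, so $R$ is nonconstant with positive probability.

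(a) Dividing $x$ by $\sqrt h$ and $y$ by $h$ reduces the problem to $h=1$, with $(z_1,z_2)$ multiplied by $h$. By Itô's formula, the stationary moments of (12) satisfy

$$\mathbb Ex=\mathbb Ey=\mathbb Exy=\mathbb Ex^3=0,\qquad\mathbb Ex^2=-\frac1{2z_1},\qquad\mathbb Ex^2y=\frac1{z_1(2z_1+z_2)} .$$

The stage system is triangular in $(x,y)$, and the method has the form

$$x_{n+1}=R(z_1)x_n+N(z_1),\qquad y_{n+1}=R(z_2)y_n+U_1x_n+U_0 .$$

Here $U_0$ and $U_1$ are random rational functions of $(z_1,z_2)$ with denominator $\chi(z_1)\chi(z_2)$. If an invariant distribution has the moments listed above, invariance of $\mathbb Ex^2y$ gives

$$\frac{1-\mathbb E[R(z_1)^2R(z_2)]}{z_1(2z_1+z_2)}=\mathbb E[N(z_1)^2U_0]-\frac{\mathbb E[R(z_1)^2U_0+2R(z_1)N(z_1)U_1]}{2z_1}. \tag{14}$$

Both sides are rational. If (14) holds on a set of positive measure, it holds identically. The right-hand side has no pole along the line $z_2=-2z_1$. Multiplying by $2z_1+z_2$ and restricting to that line, we find

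$$\mathbb E[R(z)^2R(-2z)]\equiv1 .$$

For imaginary $z$, the random variable under the expectation has modulus one, so it equals one almost surely. Thus $R(z)^2\equiv R(2z)$ almost surely. Comparing the degrees of these rational functions shows that $R$ is constant almost surely, which is a contradiction.

(b) Suppose that the weak order is three. Lemma 3 for $dx=x\,dt$ gives

$$\mathbb ER(h)=e^h+O(h^4),\qquad\mathbb ER(h)^2=e^{2h}+O(h^4).$$

The variance of $R(h)$ is therefore $O(h^4)$, so $R'(0)=2\sum_j\lambda_j=1$ almost surely. Taking logarithms in (13), we obtain

$$\log R(h)=h+\frac23h^3\sum_j\lambda_j^3+O(h^5),\qquad\mathbb ER(h)=e^h+\frac23h^3\,\mathbb E\sum_j\lambda_j^3+O(h^4).$$

If the eigenvalues are real, every $\lambda_j$ is positive. The term of order $h^3$ then does not vanish, which is a contradiction. $\square$

**Remark 2.** *For $M_2$, the eigenvalues of $\Gamma_0$ are $1/2$ and $1/3$, so the bound in Theorem 4(b) is attained. Formula (13) also gives $|R(\infty)|=1$, as in [5]. Very stiff components therefore approach their stationary distribution slowly, even though the limit is exact.*

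## 6. Examples

The values below come from exact moment recursions and contain no sampling error.

**Example 1.** *The equation*

$$dx=(1-x)\,dt+b\,x\,dw,\qquad b^2=3/2,$$

*belongs to the class with exponential correlation function considered in [1]. Its stationary mean is 1 and its stationary variance is 3.*

Let $\mathbb Ex_0=1$, and denote the variance of $x_n$ by $d_n$. Methods (4) and (7) both preserve the mean. For (4), with $c=(1+7h/8)^{-1}$,

$$d_{n+1}=(1-ch)^2d_n+c^2\Big(\frac{3h}2+\frac{9h^2}8\Big)(d_n+1).$$

Hence $d_n\to3(4+3h)/(4-3h)$ if $h<4/3$, and $d_n\to\infty$ otherwise.

For (7), we take $I_1=\xi$, $I_{11}=(\xi^2-1)/2$, and $I_{01}=\xi/2+\xi'/\sqrt{12}$, where $\xi$ and $\xi'$ are independent standard normal variables. Direct calculation gives

$$d_{n+1}-d_n=\frac{h}{2(1+h/2)^2}\Big(1+\frac{3h}{4(1+h/3)^2}\Big)(3-d_n).$$

The coefficient of $3-d_n$ lies in $(0,1)$ for every $h>0$, so $d_n\to3$, in agreement with Theorem 1.

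**Table 1.** Limit variance of the numerical solution (Example 1).

| Method | $h=0.01$ | $h=0.1$ | $h=0.5$ | $h=1$ | $h=2$ |
|---|---|---|---|---|---|
| (4) | 3.045 | 3.486 | 6.6 | 21 | $\infty$ |
| (7) | 3 | 3 | 3 | 3 | 3 |

**Example 2.** *Let $E_{ij}$ be the matrix units. Brownian motion on the unit sphere in $\mathbb R^{d+1}$ solves the linear SDE*

$$dX=-X\,dt+\sqrt{2/d}\,\sum_{i<j}(E_{ij}-E_{ji})X\,dW_{ij}.$$

*If $X^{(1)}$ is its first component, then $x=(1+X^{(1)})/2$ satisfies*

$$dx=-(x-1/2)\,dt+\sqrt{(2/d)\,x(1-x)}\,dw .$$

For $d=2$ and $d=4$, these are the first two test equations of [1], with the parameters used there. Their stationary densities on $[0,1]$ are $1$ and $6x(1-x)$.

Draw $X_0$ uniformly from the sphere and apply $M_q$ to the linear system. By Theorem 1(a), $\mathbb Ex_n$ and $\mathbb Ex_n^2$ are exact for all $n$ and $h$. Both densities are polynomials of degree at most two. The Legendre projection estimate of [1] with expansion length two is therefore exactly unbiased for any step size. All paths must be included in the averages, since the numerical solution need not stay on the sphere or in $[0,1]$.

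## 7. Conclusions

Asymptotic unbiasedness extends to linear systems with multiplicative noise at the level of the mean and covariance, and it does so at every order. The methods $M_q$ achieve this for all step sizes and have the exact mean-square stability region. They use the least number of stages permitted by their weak order in the class (3). Within that class, a convergent asymptotically unbiased method cannot reproduce third moments on all linear systems, and weak order above two requires nonreal eigenvalues of $\Gamma_0$.

For nonlinear SDEs, the results give the order of convergence under the hypotheses of Theorem 2, but no exactness of stationary moments. The number of stages grows exponentially with $q$, so the second-order method (7) is the one of most immediate practical interest.

## References

1. Averina, T. Conditional optimization of algorithms for estimating distributions of solutions to stochastic differential equations. *Mathematics* **2024**, *12*, 586.
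2. Artemiev, S.S.; Averina, T.A. *Numerical Analysis of Systems of Ordinary and Stochastic Differential Equations*; VSP: Utrecht, The Netherlands, 1997.
3. Schurz, H. The invariance of asymptotic laws of linear stochastic systems under discretization. *Z. Angew. Math. Mech.* **1999**, *79*, 375–382.
4. Burrage, K.; Lenane, I.; Lythe, G. Numerical methods for second-order stochastic differential equations. *SIAM J. Sci. Comput.* **2007**, *29*, 245–264.
5. Bréhier, C.-E.; Vilmart, G. High order integrator for sampling the invariant distribution of a class of parabolic stochastic PDEs with additive space-time noise. *SIAM J. Sci. Comput.* **2016**, *38*, A2283–A2306; arXiv:1505.05061.
6. Higham, D.J. Mean-square and asymptotic stability of the stochastic theta method. *SIAM J. Numer. Anal.* **2000**, *38*, 753–769.
7. Higham, D.J.; Mao, X.; Szpruch, L. Convergence, non-negativity and stability of a new Milstein scheme with applications to finance. *Discrete Contin. Dyn. Syst. Ser. B* **2013**, *18*, 2083–2100; arXiv:1204.1647.
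8. Abdulle, A.; Vilmart, G.; Zygalakis, K.C. Mean-square A-stable diagonally drift-implicit integrators of weak second order for stiff Itô stochastic differential equations. *BIT Numer. Math.* **2013**, *53*, 827–840.
9. Tubikanec, I.; Tamborrino, M.; Lansky, P.; Buckwar, E. Qualitative properties of different numerical methods for the inhomogeneous geometric Brownian motion. *J. Comput. Appl. Math.* **2022**, *406*, 113951.
10. Jimenez, J.C.; Mora, C.; Selva, M. A weak local linearization scheme for stochastic differential equations with multiplicative noise. *J. Comput. Appl. Math.* **2017**, *313*, 202–217; arXiv:1506.05708.
11. Hulme, B.L. One-step piecewise polynomial Galerkin methods for initial value problems. *Math. Comp.* **1972**, *26*, 415–426.
12. Golub, G.H.; Meurant, G. *Matrices, Moments and Quadrature with Applications*; Princeton University Press: Princeton, NJ, USA, 2010.
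13. Hairer, E.; Lubich, C.; Wanner, G. *Geometric Numerical Integration*, 2nd ed.; Springer: Berlin/Heidelberg, Germany, 2006.
14. Kloeden, P.E.; Platen, E. *Numerical Solution of Stochastic Differential Equations*; Springer: Berlin/Heidelberg, Germany, 1992.
15. Schneider, H.; Vidyasagar, M. Cross-positive matrices. *SIAM J. Numer. Anal.* **1970**, *7*, 508–519.
16. Milstein, G.N.; Tretyakov, M.V. *Stochastic Numerics for Mathematical Physics*; Springer: Berlin/Heidelberg, Germany, 2004.
17. Bayer, C.; Teichmann, J. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* **2006**, *134*, 3035–3040.
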